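# The Price of Multiple Latent Matrices in Deep Non-linear Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $k$ of latent matrices affects the sample complexity of neural matrix completion. The model feeds the entries of $k$ matrices of size $n\times n$, each a depth-$d$ factorization with rank-like budget $r$, to a decoder network with bounded spectral norms. Ledent & Alves (2024) proved a bound of order $k^3rn$, plus the number of decoder parameters, and asked whether the dependence on $k$ can be improved. For fixed depths and bounded Lipschitz losses, we replace $k^3rn$ by $\widetilde O(k^{1+\frac1{d-1}}rn)$, and show that a fixed ReLU decoder with one hidden layer already requires this many samples. We then bound the coherence of the latent matrices by $\mu\le k$. If the activation has integer smoothness $s$, with a kink of that order, the rate becomes
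$$krn\,\big(k^{1/s}\mu^{1-1/s}\big)^{\frac1{d-1}},$$
up to logarithms and a factor $k^{o(1)}$. The upper bounds hold under arbitrary sampling, with constraints weighted by the marginals. The lower bounds hold for all estimators, under uniform sampling with a ramp loss, whenever the rate is at most $n^2$.

## 1. Introduction

Matrix Completion (MC) is the task of predicting the entries of a large matrix from a small sample of them. Recommender systems often do this with a *non-linear* model: row and column embeddings are multiplied to form several latent scores, which a neural network then combines (Dziugaite & Roy, 2015; He et al., 2017). The predictors take the form
$$g_{i,j}=\phi(Z^1_{i,j},\dots,Z^k_{i,j}).\tag{1}$$
When $Z^v$ is a product of $d$ factors, bounding their Frobenius norms amounts to bounding the *Schatten $p$ quasi-norm* of $Z^v$, with $p=2/d$.

Ledent & Alves (2024) showed that one latent matrix with a weighted Schatten constraint costs $\widetilde O(rn)$ samples. For $k$ latent matrices with bounded entries, their Theorem G.5 gives $\widetilde O(W+S^2k^3rn)$. Here $W$ counts the network parameters and $S$ is the product of the decoder's spectral norms. The first question of their Appendix J asks whether this dependence on $k$ can be reduced.

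One might hope that $k$ matrices cost $k$ times as much as one. In general they cost polynomially more. Our contributions, for fixed depths and bounded Lipschitz losses, are as follows:

- We prove a sample complexity bound of $\widetilde O\big(W+krn(S^2k)^{\frac1{d-1}}\big)$ for the class of Ledent & Alves. The general statement lets each latent matrix have its own depth and budget.
- We match the second term with a lower bound for a known ReLU decoder with one hidden layer.
- We show that a smooth activation and incoherent embeddings reduce the exponent of $k$ when used together, although neither does so alone. The upper bound quantifies this for every coherence and every integer order of smoothness.
- We match that bound up to $k^{o(1)}$ for activations with a kink of the corresponding order, and for non-affine activations that are smooth of all orders. The construction stores Reed–Muller codewords in the latent matrices.

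All the lower bounds use uniform sampling and a ramp loss, and assume that the rate is at most $n^2$.

*Table 1: Sample complexity divided by $rn$, up to logarithms and $k^{o(1)}$, for decoders with constant depth, constant spectral norms and $O(k^2)$ parameters. Theorem G.5 of Ledent & Alves gives $k^3$ in every cell.*

| Activation | $\mu=1$ | $1\le\mu\le k$ | Unrestricted coherence |
|---|---|---|---|
| ReLU | $k^{1+\frac1{d-1}}$ | $k^{1+\frac1{d-1}}$ | $k^{1+\frac1{d-1}}$ |
| ELU, softsign | $k^{1+\frac1{2(d-1)}}$ | $k(k\mu)^{\frac1{2(d-1)}}$ | $k^{1+\frac1{d-1}}$ |
| tanh, sigmoid, softplus | $k$ | $k\mu^{\frac1{d-1}}$ | $k^{1+\frac1{d-1}}$ |

## 2. Related Works

**Approximate Recovery of One Matrix:** Srebro & Shraibman (2005) studied rank, trace norm and max norm constraints, and Foygel et al. (2011) the smoothed weighted trace norm. Negahban & Wainwright (2012) give upper and lower bounds over Schatten balls for the squared error. Coherence is central to *exact* recovery (Candès & Recht, 2009; Hariri, 2026), but does not appear in the excess risk bounds of Foygel et al. or Ledent & Alves. We find that it reappears when several latent matrices are combined.

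**Vector Contraction:** For a fixed decoder and bounded latent entries, the inequality of Maurer (2016), combined with Foygel et al. (2011), gives $\widetilde O(S^2k^2rn)$. This is the best bound we know to follow directly from earlier work. Our results show that it is optimal at $d=2$ and polynomially loose for every $d>2$.

**Norm-based Bounds for Neural Networks:** Golowich et al. (2018) and Neyshabur et al. (2019) prove lower bounds in which different units handle different inputs, using a maximum and a Hadamard matrix respectively. Theorem 3.2 adapts this idea. Daniely & Granot (2024) and Magen & Shamir (2023) obtain lower bounds from general Lipschitz maps built by interpolation, whereas our decoders are small networks with a prescribed elementwise activation. Vardi et al. (2022) showed that the smoothness of the activation affects the width dependence of shallow networks.

**Techniques:** Separating the leading singular directions from the rest is the "parametric interpolation" of Ledent & Alves. Compressing the rest by random projection is standard (Arriaga & Vempala, 2006), although we let the projection dimension vary with the entry. Passing unbiased random descriptions through a network is the method of Daniely & Granot (2019), who treat activations such as the sigmoid. For finite smoothness we use the generalized jackknife (Schucany et al., 1971). A similar balance between bias and dimension occurs in the estimation of smooth functionals (Koltchinskii & Zhilova, 2021). Decoding Reed–Muller codes along lines is classical (see Yekhanin, 2012).

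## 3. Main Results

**Notation and Setting:** We observe $N$ i.i.d. pairs $(\xi,Y)$ with $\xi\in[n]^2$. The loss $\mathrm l$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction. For a class $\mathcal G$ of predictors, let
$$\operatorname{gap}(\mathcal G)=\sup_{g\in\mathcal G}\big|\mathbb E\,\mathrm l(g)-\widehat{\mathbb E}\,\mathrm l(g)\big|.$$
Empirical risk minimization has excess risk at most $2\operatorname{gap}(\mathcal G)$.

For lower bounds, sampling is uniform, $Y\in\{\pm1\}$, and the loss is the ramp
$$\mathrm l(g,Y)=\tfrac14\big(1-Y\operatorname{clip}(4g-1)\big),$$
where $\operatorname{clip}$ projects onto $[-1,1]$. We write $\mathcal E_N(\mathcal G)$ for the minimax expected excess risk over $\mathcal G$. The supremum is over label distributions, and estimators may be randomized and need not return an element of $\mathcal G$.

The smoothed row marginals are $\pi_i=\frac12\mathbb P(\xi_1=i)+\frac1{2n}$, and $\pi'_j$ denotes the column analogue. Put $\widetilde Z=\operatorname{diag}(\pi)^{1/2}Z\operatorname{diag}(\pi')^{1/2}$. For $0<p\le1$, $d=2/p$ and $r\ge1$, the weighted Schatten class is
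$$\mathcal F^p_r=\big\{Z:\|\widetilde Z\|_{\mathrm{sc},p}^p\le r^{1-p/2}\big\}=\big\{Z:\|\widetilde Z\|_{\mathrm{sc},p}\le r^{(d-1)/2}\big\}.$$

**$O$ and $\widetilde O$ Notations:** The factorization depths are treated as constants. The $\widetilde O$ notation also hides polylogarithmic factors in all other parameters, including the failure probability $\delta$. The letter $c_0$ denotes a positive absolute constant.

### 3.1. Sharp Bounds for Lipschitz Decoders

A set $\Phi$ of maps $\phi:\mathbb R^k\times[n]^2\to\mathbb R$ is an *$(S,W)$-family* if:

- each $\phi(\cdot,\xi)$ is $S$-Lipschitz for the Euclidean norm;
- for all $R\ge1\ge\epsilon>0$, $\Phi$ has a uniform $\epsilon$-cover on $\{\|y\|\le R\}\times[n]^2$ of log-cardinality at most $W\log(c_\Phi R/\epsilon)$.

The decoders $\phi(y,\Psi(\xi))$ of Ledent & Alves, which include a neural encoding $\Psi$, form such a family by their Proposition F.9.

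Given $S\ge1$ and parameters $(r_v,p_v)_{v\le k}$, let $\Gamma$ be the unique positive solution of
$$\sum_{v=1}^kS^{p_v}\Big(\frac{r_v}{\Gamma}\Big)^{1-p_v/2}=1.\tag{2}$$
If all $(r_v,p_v)$ equal $(r,2/d)$, then $\Gamma=kr(S^2k)^{\frac1{d-1}}$.

**Theorem 3.1** (cf. Appendix B.1). *Let $\mathcal G$ consist of the predictors $\xi\mapsto\phi((Z^v_\xi)_{v\le k},\xi)$, with $\phi$ in an $(S,W)$-family and $Z^v\in\mathcal F^{p_v}_{r_v}$. For every sampling distribution, with probability at least $1-\delta$,*
$$\operatorname{gap}(\mathcal G)\le\widetilde O\Big(\sqrt{(W+n\Gamma)/N}\Big).$$

**Theorem 3.2** (cf. Appendix B.2). *Assume $\Gamma\le n$. There is a bias-free ReLU network $\phi$ with one hidden layer of width at most $4k$, and spectral norms $1$ and $S$, such that the class $\mathcal G$ of predictors (1) with $Z^v\in\mathcal F^{p_v}_{r_v}$ and $\|Z^v\|_\infty\le1$ satisfies*
$$\mathcal E_N(\mathcal G)\ge c_0\min\big\{1,\sqrt{n\Gamma/N}\big\}.$$

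**Remark:** Since $k\le\Gamma\le n$, this architecture has $W=O(k^2)=O(n\Gamma)$. The two bounds therefore agree up to logarithms, jointly in $N,n,k,S$ and all the $r_v$.

*Sketch of proof.* We compress each latent matrix to a small number of real parameters, and Equation (2) distributes the permitted error among the matrices. For the lower bound, each latent matrix is supported on its own set of rows. Its Frobenius norm is then small, so its Schatten budget allows a high rank. The decoder reads the one active coordinate without losing a factor $\sqrt k$. □

### 3.2. The Roles of Coherence and Smoothness

The previous example has very uneven embedding norms. To control this, let $\mu\ge1$ and define $q$ by $1/q=1/p-1$. Let $\mathcal F^p_{r,\mu}$ consist of the matrices $Z=ADB^\top$, with $D$ diagonal and nonnegative, whose factors have rows $A_i,B_j$ satisfying
$$\sum_i\pi_i\|A_i\|^2\le1,\qquad\sum_j\pi_j'\|B_j\|^2\le1,\qquad\|D\|_{\mathrm{sc},q}\le r^{(d-1)/2},\tag{3}$$
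$$\max_i\|A_i\|^2\le\mu,\qquad\max_j\|B_j\|^2\le\mu.\tag{4}$$

Condition (3) alone describes $\mathcal F^p_r$. One inclusion is Hölder's inequality for Schatten quasi-norms. For the other, write $\widetilde Z=U\Sigma V^\top$ and $t=\|\Sigma\|_{\mathrm{sc},p}^p$, and take the weighted factors $U\Sigma^{p/2}/\sqrt t$, $t\Sigma^{1-p}$ and $V\Sigma^{p/2}/\sqrt t$. As $\pi_i,\pi'_j\ge\frac1{2n}$, we get $\mathcal F^p_{r,2n}=\mathcal F^p_r$. For a flat spectrum and uniform sampling, (4) applied to these factors is the usual coherence condition.

Let $\sigma$ be a 1-Lipschitz activation and $s\ge1$ an integer. We call $\sigma$ *$s$-smooth* if $\sigma^{(s-1)}$ exists and is Lipschitz. It has a *kink of order $s$* if
$$\sigma(x_0+x)=\Pi(x)+\kappa\,x_+^s+O(|x|^{s+1})\qquad(x\to0)\tag{5}$$
for some $x_0$, some $\kappa\ne0$ and some polynomial $\Pi$ of degree at most $s$.

ReLU has both properties for $s=1$. Softsign and the standard ELU have both for $s=2$. The functions tanh, sigmoid and softplus are $s$-smooth for every $s$. For $s\in\{1,2,\dots,\infty\}$, define
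$$\Lambda_s=k^{1/s}\min(\mu,k)^{1-1/s},\qquad\Gamma_s=kr\,\Lambda_s^{\frac1{d-1}}.$$

**Theorem 3.3** (cf. Appendix B.3). *Let $\sigma$ be $s$-smooth. Fix an architecture with activation $\sigma$, $L$ hidden layers and $W$ parameters. Let $\mathcal G$ consist of the predictors (1) with $Z^v\in\mathcal F^p_{r,\mu}$, all spectral norms at most $S_0\ge1$, and all biases in $[-W,W]$. For every sampling distribution, with probability at least $1-\delta$,*
$$\operatorname{gap}(\mathcal G)\le\widetilde O\Big(\sqrt{(W+n\Gamma_s)/N}\Big),$$
*where the constants also depend on $\sigma,s,L$ and $S_0$.*

**Theorem 3.4** (cf. Appendix B.4). *Suppose that $\sigma$ has a kink of order $s$, or that $s=\infty$ and $\sigma$ is not affine. Let $\zeta>0$, let $k$ be large enough in terms of $\sigma,s,\zeta$, and assume $\Gamma_s\le n$. There is a network $\phi$ with activation $\sigma$, at most two hidden layers of width at most $k$, spectral norms at most 1 and biases in $[-k,k]$, such that the class $\mathcal G$ of predictors (1) with $Z^v\in\mathcal F^p_{r,\mu}$ and $\|Z^v\|_\infty\le1$ satisfies*
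$$\mathcal E_N(\mathcal G)\ge c_0\min\big\{1,\sqrt{k^{-\zeta}n\Gamma_s/N}\big\}.$$

The last row of Table 1 follows by taking $s$ arbitrarily large in Theorem 3.3 and $s=\infty$ in Theorem 3.4.

*Sketch of proof.* Compression adds independent centered noise to the $k$ latent scores, with average variance about $\tau^2$ and largest variance about $\mu\tau^2$. After a jackknife correction in every layer, the squared bias of the output is about $k\tau^2(\mu\tau^2)^{s-1}$. For $\mu\le k$, this reaches one at $\tau^{-2}=\Lambda_s$.

For the lower bound, about $K=k/\mu$ latent matrices carry data on each row. They have amplitude $K^{-1/(2s)}$ and hold the Fourier coefficients of a codeword. Multiplying the row and column embeddings translates this codeword, which moves the requested bit to the origin. The decoder recovers that bit from nearly $K$ disjoint parity checks. Each check yields a signal of order $K^{-1/2}$ at the kink, and an output layer of norm one adds these up to a constant. □

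## 4. Conclusion

For weighted Schatten constraints of fixed depth $d$, the optimal exponent of the number of latent matrices is $1+\frac1{d-1}$. In particular, factorization depth changes the rate polynomially, although it does not do so for a single matrix at fixed accuracy. With constant-depth decoders, near-linear growth in $k$ is recovered by combining incoherent embeddings with an activation that is smooth of all orders.

## A. Table of Notations

| Notation | Meaning |
|---|---|
| $k,\ d=2/p,\ r,\ \mu$ | Number, depth, budget and coherence of the latent matrices |
| $S,\ W,\ s$ | Lipschitz constant, parameter count and activation smoothness of the decoder |
| $\nu$ is *admissible* | $\nu$ is a distribution on $[n]^2$ with marginals at most $4\pi_i$ and $4\pi_j'$ |
| $\mathcal G$ *shatters $P$ cells* | There are $P$ disjoint sets of entries of equal size, covering at least a quarter of $[n]^2$, such that for every $\omega\in\{\pm1\}^P$ some $g\in\mathcal G$ is $\ge\frac12$ on the cells with $\omega_t=1$ and $\le0$ on the other cells |

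## B. Generalization and Excess Risk Results

We prove the four theorems using the tools of Appendices C and D.

### B.1. Proof of Theorem 3.1

Let $w_v$ be the $v$th summand of (2), and put $\rho_v=\Gamma w_v$ and $d_v=2/p_v$. Since $w_v\le1\le S$, we have $\Gamma\ge r_v$. Hence $\rho_v=r_v(S^2\Gamma/r_v)^{1/d_v}\ge1$. Moreover,
$$\sum_v\rho_v=\Gamma,\qquad(r_v/\rho_v)^{d_v-1}=w_v/S^2.\tag{6}$$
In particular, $\Gamma\ge k$.

Fix an admissible $\nu$, a number $\epsilon\in(0,1]$ and a predictor $g\in\mathcal G$. Apply Lemma C.1 to each $Z^v$ with $\rho=\lceil\rho_v/\epsilon^2\rceil$. As $d_v\ge2$, the resulting noise level satisfies $\tau_v^2\le w_v\epsilon^2/S^2$. If $\hat g$ uses the sketches $\widehat Z^v$ and the same decoder, then
$$\mathbb E\|\hat g-g\|_{L_2(\nu)}^2\le32S^2\sum_v\tau_v^2\le32\epsilon^2.$$

**Discretization.** The sketches store $2nk$ integers in $[3n]$ and at most $16n\Gamma/\epsilon^2$ real numbers. By Markov's inequality, there is a realization in which both the squared error and the sum of squares of the stored real numbers are at most three times their expectations. These numbers are then polynomially bounded in the parameters.

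By Lemma C.1(iii), rounding them to a grid of inverse-polynomial mesh changes each latent entry by at most $\epsilon/(S\sqrt k)$. The rounded inputs lie in a ball of polynomial radius, on which we replace $\phi$ by an element of an $\epsilon$-cover.

We obtain an $O(\epsilon)$-cover of $\mathcal G$ in $L_2(\nu)$ of log-cardinality $\widetilde O(W+n\Gamma/\epsilon^2)$. Lemma D.1 concludes the proof. □

### B.2. Proof of Theorem 3.2

Let $k'$ be the least power of two with $k'\ge k$. Let $H$ consist of $k$ columns of the orthonormal Hadamard matrix of order $k'$, and set
$$\phi(y)=\frac S{2\sqrt{k'}}\|Hy\|_1.$$
This is a ReLU network. Its first layer stacks $H/\sqrt2$ and $-H/\sqrt2$, and its $2k'$ output weights equal $S/\sqrt{2k'}$. The spectral norms are $1$ and $S$. We have $\phi(0)=0$ and $\phi(e_v/S)=\frac12$ for every $v$.

Form $\sum_v\lfloor\rho_v\rfloor\in[\Gamma/2,\Gamma]$ disjoint groups of $\lfloor n/\Gamma\rfloor$ rows, and assign $\lfloor\rho_v\rfloor$ of them to index $v$. A cell is the intersection of a group with a column. There are at least $n\Gamma/2$ cells, and they cover at least a quarter of the matrix.

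Given signs on the cells, let $Z^v$ equal $1/S$ on the positive cells in its own groups, and zero elsewhere. The prediction is then $\frac12$ on positive cells and $0$ on negative cells.

The matrix $Z^v$ has rank at most $\rho_v$ and occupies at most a fraction $w_v$ of the rows. By Hölder's inequality and (6),
$$\|\widetilde{Z^v}\|_{\mathrm{sc},p_v}\le\rho_v^{(d_v-1)/2}\|\widetilde{Z^v}\|_{\mathrm{Fr}}\le\rho_v^{(d_v-1)/2}\frac{\sqrt{w_v}}S=r_v^{(d_v-1)/2}.$$
Thus the cells are shattered, and Lemma D.2 applies. □

### B.3. Proof of Theorem 3.3

Rounding the parameters shows that the networks form an $(S_0^{L+1},W)$-family. Theorem 3.1 therefore covers $\mu>k$. Assume $\mu\le k$, so that $\mu\le\Lambda_s$. Below, $C$ depends only on $\sigma,s,L,S_0$.

Fix an admissible $\nu$, a number $\epsilon\in(0,1]$ and $g\in\mathcal G$. Set
$$\rho=\Big\lceil r\big(\Lambda_s\log(3k)/\epsilon^2\big)^{\frac1{d-1}}\Big\rceil,\qquad\tau^2=(r/\rho)^{d-1},\qquad\bar\tau^2=\mu\tau^2\log(3k).$$
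Then $\tau^2\le\epsilon^2/\Lambda_s$ and $\bar\tau^2\le\mu\epsilon^2/\Lambda_s$. Draw $s^L$ sketches of each $Z^v$ from Lemma C.1, all independently.

**Step 1: Concentration.** Fix an entry $\xi$. Let $\hat y\in\mathbb R^{ks^L}$ collect the values of all the sketches at $\xi$, and put $\mathcal V(\xi)=\sum_v\operatorname{Var}\widehat Z^v_\xi$. Every 1-Lipschitz vector-valued map $f$ satisfies
$$\mathbb E\|f(\hat y)-\mathbb Ef(\hat y)\|^2\le\mathbb E\|f(\hat y)-f(\mathbb E\hat y)\|^2\le s^L\mathcal V(\xi).\tag{7}$$

The coordinates of $\hat y$ depend on disjoint blocks of Gaussian variables, so the Jacobian of $\hat y$ has operator norm $\max_t\|\nabla\hat y_t\|$. With $h=\max(s,\lceil\log(ks^L)\rceil)$, Lemma C.1(ii) gives
$$\Big\|\max_t\|\nabla\hat y_t\|^2\Big\|_{L_s}\le(ks^L)^{1/h}\,8h\mu\tau^2\le C\bar\tau^2.$$
By Proposition D.4, every 1-Lipschitz real-valued $f$ satisfies
$$\|f(\hat y)-\mathbb Ef(\hat y)\|_{L_{2s}}\le C\bar\tau.\tag{8}$$

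**Step 2: A corrected network.** Write the original layers as $x^0=(Z^v_\xi)_v$ and $x^l=\sigma(V_lx^{l-1}+\beta_l)$. Let $X^0$ be one sketched copy of $x^0$. Given independent copies $X_1^{l-1},\dots,X_s^{l-1}$ of $X^{l-1}$, define
$$X^l=\mathcal J\big(V_lX_1^{l-1}+\beta_l,\dots,V_lX_s^{l-1}+\beta_l\big),$$
where the map $\mathcal J$ of Lemma D.3 acts coordinatewise. Thus $X^l$ uses $s^l$ copies of $X^0$. By induction it is a $C$-Lipschitz function of them, whatever the widths. Let $\hat g_\xi=V_{L+1}X^L+\beta_{L+1}$.

**Step 3: Bias.** Put $U=V_l(X^{l-1}-\mathbb EX^{l-1})$. The Cauchy–Schwarz inequality, (7) and (8) give
$$\sum_u\big(\mathbb E|U_u|^s\big)^2\le\sum_u\mathbb EU_u^2\;\mathbb E|U_u|^{2s-2}\le C\,\mathcal V(\xi)\,\bar\tau^{2s-2}.$$
Lemma D.3 and the Lipschitz property of $\sigma$ now yield
$$\|\mathbb EX^l-x^l\|\le C\sqrt{\mathcal V(\xi)}\,\bar\tau^{s-1}+S_0\|\mathbb EX^{l-1}-x^{l-1}\|.$$
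Since $\mathbb EX^0=x^0$, the squared bias of $\hat g_\xi$ is at most $C\mathcal V(\xi)\bar\tau^{2s-2}$. Its variance is at most $C\bar\tau^2$ by (8). Also, $\mathbb E_\nu\mathcal V\le32k\tau^2$ by Lemma C.1(i). Using $\Lambda_s^s=k\mu^{s-1}$, we obtain
$$\mathbb E\|\hat g-g\|_{L_2(\nu)}^2\le C\big(\bar\tau^2+k\tau^2\bar\tau^{2s-2}\big)\le C(\epsilon^2+\epsilon^{2s}).$$

**Step 4: Counting.** The predictor $\hat g$ is determined by $2nks^L$ integers, at most $8n\rho ks^L$ stored real numbers, and the $W$ network parameters. Since $L$ is constant, $\hat g$ is Lipschitz in these real numbers, with a polynomial constant on any polynomially bounded set.

Selecting a realization and rounding as in Appendix B.1 gives an $O(\epsilon)$-cover of log-cardinality $\widetilde O(W+nk\rho)\le\widetilde O(W+n\Gamma_s/\epsilon^2)$. Lemma D.1 concludes the proof. □

### B.4. Proof of Theorem 3.4

It suffices to prove the bound with $k^{-4\zeta}$ in place of $k^{-\zeta}$, for $\zeta<\frac14$. Implicit constants depend only on $\sigma,s,\zeta$.

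**Step 1: Parameters.** Fix an integer $m>9/\zeta$. If $s$ is finite, require also $m>2s(s+4)$. Define:

- $T=\lceil k^\zeta\rceil$;
- $M$, the largest power of two not exceeding $\min(\mu,k^{1-2\zeta})$;
- $Q$, the largest power of two with $3TMQ^m\le k$, and $K=Q^m$;
- $a=K^{-1/(2s)}\le1$, so that $a=1$ if $s=\infty$;
- $\rho=\lfloor r(M/a^2)^{1/(d-1)}\rfloor\ge1$.

Then $K\gtrsim k^\zeta$ and $k^{1-\zeta}\lesssim MK\le k$. Consequently,
$$k^{-2\zeta}\Lambda_s\lesssim M/a^2=(MK)^{1/s}M^{1-1/s}\le\Lambda_s.$$

For large $k$, Lemma C.2 applies with $t=\lceil\log_2k\rceil+2$. It provides a set $J\subset\mathbb F_Q^m$ with $|J|\gtrsim K$, and codewords whose Fourier coefficients are bounded by $F=\sqrt{2t}$. For large $k$ we have
$$k^{-4\zeta}\Gamma_s\le M\rho|J|\le\Gamma_s\le n.$$

Form $M\rho|J|$ disjoint groups of $\lfloor n/(M\rho|J|)\rfloor$ rows, indexed by $(\gamma,l,b)\in[M]\times[\rho]\times J$. A cell is the intersection of a group with a column. These cells cover at least half of the matrix, and by Lemma D.2 it suffices to shatter them. All latent matrices will vanish on the unused rows.

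**Step 2: The latent matrices.** Given signs on the cells, Lemma C.2 provides codewords $c_{j,\gamma,l}$ such that $c_{j,\gamma,l}(b)$ is the sign of the cell in group $(\gamma,l,b)$ and column $j$.

For $\gamma\in[M]$ and $v\in[K]$, define a *data matrix* by
$$Z^{\gamma,v}_{i,j}=\frac aF\,\chi_v(b)\,\hat c_{j,\gamma,l}(v)\qquad\text{if row }i\text{ lies in group }(\gamma,l,b),$$
and by zero on groups whose first index is not $\gamma$. Its entries are bounded by $a$. It factorizes as $ADB^\top$ with
$$A_i=\sqrt M\,\chi_v(b)\,e_l,\qquad D=a\sqrt{\rho/M}\,I_\rho,\qquad B_j=\frac{(\hat c_{j,\gamma,l}(v))_{l\le\rho}}{F\sqrt\rho},$$
where $A_i=0$ on the other rows.

We have $\|B_j\|\le1$ and $\|A_i\|^2\le M\le\mu$, and at most $n/M$ rows of $A$ are nonzero. Finally, $\|D\|_{\mathrm{sc},q}=aM^{-1/2}\rho^{(d-1)/2}\le r^{(d-1)/2}$. Hence $Z^{\gamma,v}\in\mathcal F^p_{r,\mu}$.

Let $H\in\{\pm1\}^{2M\times M}$ consist of non-constant columns of a Sylvester–Hadamard matrix. Its columns are orthogonal and sum to zero. For $h\in[2M]$ and $z\in\mathbb F_Q^m$, define a *gate matrix* $R^{h,z}$, equal to $H_{h,\gamma}$ on every group with first index $\gamma$. It is the outer product of two vectors with entries in $[-1,1]$, so it also belongs to $\mathcal F^p_{r,\mu}$.

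Use $T$ copies of each of these $3MK$ matrices, and set the remaining latent matrices to zero. The decoder constructed below does not depend on the signs. We evaluate it on the cell in group $(\gamma,l,b)$ and column $j$, writing $c=c_{j,\gamma,l}$.

**Step 3: The first layer selects and translates the codeword.** Since $\sigma$ is Lipschitz and not affine, it has points of differentiability $x_+,x_-$ with $|x_+-x_-|\le1$ and $\Delta:=\sigma'(x_+)-\sigma'(x_-)>0$. Otherwise its derivative would be constant almost everywhere.

For each of the $T$ copies of the inputs, create neurons indexed by $(h,z)$, with pre-activations
$$\frac1{2\sqrt{2MK}}\sum_{\gamma',v}H_{h,\gamma'}\chi_v(z)Z^{\gamma',v}_{i,j}+\frac{x_+-x_-}2R^{h,z}_{i,j}+\frac{x_++x_-}2.$$
The data block and the gate block of the weight matrix each have spectral norm at most $\frac12$. The layer thus has spectral norm at most 1, and its width is $2MKT\le k$.

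Put $\theta=a/(2F\sqrt{2M})$. By Fourier inversion, the pre-activation equals $x_++\theta c(b+z)$ when $H_{h,\gamma}=1$, and $x_--\theta c(b+z)$ when $H_{h,\gamma}=-1$. Each case occurs for $M$ values of $h$.

For each $z$, sum the activations over $h$ and over the copies, with weight $(2MT)^{-1/2}$. This linear map has norm 1. Since $c(b+z)=\pm1$, its value is exactly
$$\sqrt{MT/2}\,\Big[\sigma\big(x_++\theta c(b+z)\big)+\sigma\big(x_--\theta c(b+z)\big)\Big]=\theta_0+\theta_1c(b+z),\tag{9}$$
where $\theta_0=O(\sqrt k)$ and $\theta_1$ depend on neither the cell nor the signs. As $\theta\le1/F\to0$, for large $k$ we have
$$\theta_1=\sqrt{MT/2}\;\theta\,(\Delta+o(1))=\frac{a\sqrt T}{4F}(\Delta+o(1))\ge a\,k^{\zeta/3}.$$

If $s=\infty$, output coordinate $z=0$ of (9) minus $\theta_0$. This equals $\theta_1c(b)$ with $\theta_1\ge1$, so the cells are shattered. From now on, $s$ is finite.

**Step 4: The second layer evaluates parity checks.** The nonzero points of $\mathbb F_Q^m$ are partitioned by the $K'=(K-1)/(Q-1)\ge K/Q$ lines through the origin. For such a line $\ell$, put
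$$u_\ell=\sum_{z\in\ell\setminus\{0\}}c(b+z).$$
This number lies in the set $\mathcal U$ of the $Q$ odd integers in $[-Q,Q]$. By (10), $c(b)=\operatorname{par}(u_\ell)$ for every $\ell$, where $\operatorname{par}(u)=(-1)^{(Q-1-u)/2}$.

Let $\eta=aQ^2$. For each line $\ell$, each $u\in\mathcal U$ and each $e\in\{0,\dots,s+1\}$, create a neuron with pre-activation
$$x_0+\eta\Big(u_\ell-u+1-\frac{2e}{s+1}\Big).$$
By (9), this is an affine function of the first hidden layer. The line sums have operator norm $\sqrt{Q-1}$, and each is used $Q(s+2)$ times. The spectral norm of the layer is therefore at most
$$\frac\eta{\theta_1}Q\sqrt{s+2}\le\sqrt{s+2}\;k^{3/m-\zeta/3}\le1$$
for large $k$. Its width is at most $2(s+2)K\le k$, and its biases are $O(\sqrt k)$.

Give neuron $(\ell,u,e)$ the output weight
$$\frac{\operatorname{sign}(\kappa)\operatorname{par}(u)\,(-1)^e\binom{s+1}e}{2^{s+1}\sqrt{K'Q}}.$$
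These weights have Euclidean norm at most 1.

**Step 5: The output.** The function
$$\psi(x)=\sum_{e=0}^{s+1}(-1)^e\binom{s+1}e\Big(x+1-\frac{2e}{s+1}\Big)_+^s$$
is a positive multiple of a B-spline. It is positive on $(-1,1)$ and vanishes elsewhere.

All pre-activations of the second layer lie within $2\eta Q=o(1)$ of $x_0$, so (5) applies. The alternating sum over $e$ annihilates the polynomial $\Pi$. It turns the kink term into $\kappa\eta^s\psi(u_\ell-u)$, which vanishes unless $u=u_\ell$. Summing over $u$ and $\ell$, the output is
$$\frac{\sqrt{K'/Q}}{2^{s+1}}\;\eta^s\Big[|\kappa|\,\psi(0)\,c(b)+O(\eta Q^{s+2})\Big].$$

Here $\eta Q^{s+2}=Q^{s+4-m/(2s)}\to0$, while $\sqrt{K'/Q}\,\eta^s\ge Q^{2s-1}\to\infty$. For large $k$, the output has sign $c(b)$ and absolute value at least 1. The cells are shattered. □

## C. Important Tools

### C.1. A Nested Sketch

A random projection of fixed dimension has error variance proportional to $\|A_i\|^2\|B_j\|^2$, which can reach $\mu^2$. We reduce this to order $\mu$ by giving longer sketches to the few long embeddings.

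**Lemma C.1.** *Let $Z\in\mathcal F^p_{r,\mu}$, let $\rho\ge1$ be an integer, and put $\tau^2=(r/\rho)^{d-1}$. There is a random matrix $\widehat Z$, polynomial in a standard Gaussian vector, with the following properties.*

*(i) $\mathbb E\widehat Z=Z$, and $\mathbb E_{\xi\sim\nu}\operatorname{Var}\widehat Z_\xi\le32\tau^2$ for every admissible $\nu$.*

*(ii) For every $\xi$ and every integer $h\ge1$, the gradient in the Gaussian variables satisfies $\big\|\|\nabla\widehat Z_\xi\|^2\big\|_{L_h}\le8h\mu\tau^2$.*

*(iii) $\widehat Z$ is determined by $2n$ non-random integers in $[3n]$ and at most $8n\rho$ real numbers, each with second moment at most $2nr^{(d-1)/2}$. Given the integers, each entry is a fixed combination of at most $4n\rho$ products of two of these numbers, with coefficients in $[0,1]$.*

*Proof.* Order the diagonal of $D$ as $D_1\ge D_2\ge\cdots$, padding with zeros if necessary. Since $1/q=(d-2)/2$, we have
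$$D_{\rho+1}^2\le r^{d-1}\rho^{2-d}=\rho\tau^2.$$

Let $\lambda_i=\max(1,\lceil\|A_i\|^2\rceil)$, and define $\lambda_j'$ from $B_j$ in the same way. Conditions (3) and (4), with $\pi_i\ge\frac1{2n}$, imply
$$\sum_i\lambda_i\le3n,\qquad\sum_i\pi_i\lambda_i\le2,\qquad\lambda_i\le2\mu,$$
and likewise for $\lambda'$.

Put $u_i=(\sqrt{D_l}A_{i,l})_{l>\rho}$, $u_j'=(\sqrt{D_l}B_{j,l})_{l>\rho}$ and $t_{i,j}=\rho\min(\lambda_i,\lambda_j')$. With independent standard Gaussian vectors $G_l$, define
$$\widehat Z_{i,j}=\sum_{l\le\rho}D_lA_{i,l}B_{j,l}+\frac1{t_{i,j}}\sum_{l\le t_{i,j}}\langle G_l,u_i\rangle\langle G_l,u_j'\rangle.$$

Row $i$ stores $\lambda_i$, the numbers $\sqrt{D_l}A_{i,l}$ for $l\le\rho$, and the numbers $\langle G_l,u_i\rangle$ for $l\le\rho\lambda_i$. Columns store the analogous data. As $D_1\le r^{(d-1)/2}$ and $\|A_i\|^2,\|B_j\|^2\le2n$, this proves (iii).

The estimator is unbiased, with variance at most $2\|u_i\|^2\|u_j'\|^2/t_{i,j}$. Furthermore,
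$$\frac{\|u_i\|^2\|u_j'\|^2}{t_{i,j}}\le\frac{D_{\rho+1}^2\lambda_i\lambda_j'}{\rho\min(\lambda_i,\lambda_j')}\le\tau^2\max(\lambda_i,\lambda_j').$$
For admissible $\nu$ we have $\mathbb E_\nu(\lambda_i+\lambda_j')\le16$, which proves (i).

Finally, differentiation gives
$$\|\nabla\widehat Z_{i,j}\|^2\le\frac{2\|u_i\|^2\|u_j'\|^2}{t_{i,j}}(\Xi+\Xi'),$$
where $\Xi$ and $\Xi'$ are averages of squared standard Gaussians. Each has $L_h$ norm at most $((2h-1)!!)^{1/h}\le h$. This proves (ii). □

### C.2. Codewords with Flat Fourier Transforms

Let $Q$ be a power of two and $K=Q^m$. A *codeword* is a function $c=(-1)^{\operatorname{Tr}f}$ on $\mathbb F_Q^m$, where $f$ is a polynomial of total degree at most $Q-2$ and $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace. Since $\sum_{x\in\mathbb F_Q}x^e=0$ for $0\le e\le Q-2$, such an $f$ sums to zero on every affine line. Hence
$$c(b)=\prod_{z\in\ell\setminus\{0\}}c(b+z)\tag{10}$$
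for every $b$ and every line $\ell$ through the origin.

Let $\chi_v$, $v\in[K]$, be the additive characters, which take values $\pm1$. Put $\hat c(v)=K^{-1/2}\sum_zc(z)\chi_v(z)$. Fourier inversion gives $K^{-1/2}\sum_v\hat c(v)\chi_v(b)\chi_v(z)=c(b+z)$.

**Lemma C.2.** *Let $t$ be an integer with $2^t\ge4K$ and $2t\le Q-1$. There is a set $J\subset\mathbb F_Q^m$ with $|J|\ge\frac12K(2m)^{-m}$ such that every sign pattern on $J$ extends to a codeword with $\|\hat c\|_\infty\le\sqrt{2t}$.*

*Proof.* Choose $f$ uniformly. Among any $Q-1$ distinct points, each can be separated from the others by a product of $Q-2$ affine functions. The values of $c$ are therefore $(Q-1)$-wise independent uniform signs. It follows that $\mathbb E\hat c(v)^{2t}\le(2t-1)!!\le t^t$. By Markov's inequality and a union bound, $\|\hat c\|_\infty\le\sqrt{2t}$ with probability at least $1-K2^{-t}\ge\frac34$.

Choose $E\subset\mathbb F_Q$ with $|E|=\lfloor(Q-2)/m\rfloor+1\ge Q/(2m)$. Every function on $E^m$ is interpolated by a polynomial of degree at most $m(|E|-1)\le Q-2$. The restriction of $c$ to $E^m$ is thus uniform, so at least three quarters of the patterns on $E^m$ extend to a codeword with the required bound.

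By the Sauer–Shelah lemma, a family containing more than half of $\{\pm1\}^{E^m}$ shatters a set of at least $|E|^m/2$ coordinates. □

## D. Variations on Known Results

**Lemma D.1** (Covers and generalization). *Let $P\ge n$. Suppose that for every admissible $\nu$ and every $\epsilon\in(0,1]$, the class $\mathcal G$ has an $\epsilon$-cover in $L_2(\nu)$ of log-cardinality $\widetilde O(P/\epsilon^2)$. Then $\operatorname{gap}(\mathcal G)\le\widetilde O(\sqrt{P/N})$ with probability at least $1-\delta$.*

*Proof.* The claim is trivial unless $N\ge3n\log(4n/\delta)$. The number of observations in row $i$ is binomial with mean at most $2N\pi_i$. By Chernoff's bound, it exceeds $4N\pi_i$ with probability at most $e^{-2N\pi_i/3}\le e^{-N/(3n)}$. The same holds for columns, so the empirical distribution is admissible with probability at least $1-\delta/2$.

On this event, Dudley's integral truncated at $1/N$ bounds the empirical Rademacher complexity of $\mathrm l\circ\mathcal G$ by $\widetilde O(\sqrt{P/N})$. With probability at least $1-\delta/2$, the gap is at most twice this complexity plus $O(\sqrt{\log(2/\delta)/N})$. These two standard facts are recalled as Lemma E.1 and Theorem F.11 by Ledent & Alves (2024). □

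**Lemma D.2** (Assouad's argument). *If $\mathcal G$ shatters $P$ cells, then $\mathcal E_N(\mathcal G)\ge\frac1{128}\min\{1,\sqrt{P/N}\}$.*

*Proof.* Put $\eta=\frac14\min\{1,\sqrt{P/N}\}$ and draw $\omega\in\{\pm1\}^P$ uniformly. Let $\mathbb E[Y\mid\xi]=\eta\omega_t$ on cell $t$, and zero outside the cells. The class contains a Bayes predictor, so the excess risk of an estimator $\hat g$ is
$$\frac\eta{4n^2}\sum_t\sum_{\xi\in\text{cell }t}\big(1-\omega_t\operatorname{clip}(4\hat g_\xi-1)\big).$$

Flipping $\omega_t$ changes the law of the sample by a Kullback–Leibler divergence of at most $\frac NP\eta\log\frac{1+\eta}{1-\eta}\le\frac14$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Each summand therefore has expectation at least $\frac12$. There are at least $n^2/4$ summands, so the expected excess risk is at least $\eta/32$. □

**Lemma D.3** (Generalized jackknife). *Let $\sigma$ be $s$-smooth. Let $\alpha_1,\dots,\alpha_s$ be the Lagrange weights satisfying $\sum_t\alpha_tR(1/t)=R(0)$ for all polynomials $R$ of degree less than $s$. Define*
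$$\mathcal J(x_1,\dots,x_s)=\sum_{t=1}^s\alpha_t\,\sigma\Big(\frac{x_1+\dots+x_t}t\Big).$$
*For i.i.d. variables $X_t$ with mean $x$,*
$$|\mathbb E\mathcal J(X_1,\dots,X_s)-\sigma(x)|\le C_{\sigma,s}\,\mathbb E|X_1-x|^s.$$

*Proof.* Let $\bar X_t$ be the mean of the first $t$ variables. For $1\le e<s$, the moment–cumulant formula shows that $\mathbb E(\bar X_t-x)^e$ is a polynomial in $1/t$ of degree less than $s$, with no constant term. The weights $\alpha_t$ thus cancel every non-constant term of the Taylor polynomial of $\sigma$ at $x$ of degree $s-1$. Each remainder is at most $C\,\mathbb E|\bar X_t-x|^s\le C\,\mathbb E|X_1-x|^s$, by Jensen's inequality. □

**Proposition D.4** (Maurey–Pisier inequality; Pisier, 1986). *If $G$ is a standard Gaussian vector, $f$ is locally Lipschitz and integrable, and $t\ge1$, then*
$$\|f(G)-\mathbb Ef(G)\|_{L_t}\le C\sqrt t\,\big\|\|\nabla f(G)\|\big\|_{L_t}$$
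*for an absolute constant $C$.*

## E. Future Directions

1. Can the factor $k^{-\zeta}$ in Theorem 3.4 be replaced by a polylogarithmic one?
2. The constants in Theorem 3.3 grow exponentially with the decoder's depth. Does the benefit of smoothness persist when that depth grows with $k$?
3. Our lower bounds use known decoders, so they do not address the additive term $W$. What is the optimal joint dependence on $k$ and $W$ when $W>n\Gamma$?
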